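# TWO CROSS-VALIDATIONS REPLACE THE CAPACITY TERM IN VAPNIK BOUNDS ON GENERALIZATION

Claude

*Autonomous unpublished manuscript*

**Keywords:** Statistical learning theory, Bounds on generalization, Cross-validation, Empirical risk minimization, Structural risk minimization, Bernoulli processes.

**Abstract:** When the result of cross-validation is close to the training error, one usually concludes that the model does not overfit. Known justifications of this conclusion assume a bound on the capacity of the model or the stability of the learning algorithm. We show that neither is needed for empirical risk minimization in classification, with ties broken by a fixed order. If both the $n$-fold result (for any fixed $n$) and the leave-one-out result are within $\varepsilon$ of the training error, then the true risk of the classifier trained on all $I$ points is within $O(\varepsilon)$ of it, at any fixed confidence. This holds for every set of functions, every distribution and every $\varepsilon\ge I^{-1/2}$.

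We also prove that one cross-validation is never enough, whatever its number of folds. A second theorem gives exponential confidence, and with it a Vapnik-type bound and a form of Structural Risk Minimization in which no notion of capacity appears. Both theorems are tight up to constants.

## 1 INTRODUCTION AND NOTATION

A Vapnik bound limits the true risk by the training error plus a capacity term of order $\sqrt{h/I}$, where $h$ is the Vapnik–Chervonenkis dimension and $I$ is the sample size (Vapnik, 1998). Cross-validation needs no knowledge of $h$, but the classifiers it tests differ from the one that is finally trained on the whole sample. Klęsk (2011) related the two approaches by bounding the difference between the Vapnik bound and the cross-validation result. His bounds are of the order of the capacity term itself, and in the leave-one-out case they do not tend to zero. We ask whether cross-validation can take the place of the capacity term altogether.

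Earlier guarantees for cross-validation are of three kinds. *Sanity-check bounds* keep the dimension $h$ (Holden, 1996; Kearns and Ron, 1999; Cornec, 2010). *Stability bounds* assume that deleting data has little effect on the algorithm (Devroye and Wagner, 1979; Bousquet and Elisseeff, 2002; Lei, 2025). Bounds free of both assumptions concern a classifier drawn at random from the folds (Blum et al., 1999), or measure the disagreement between the folds and the final classifier on further independent inputs (Göring et al., 2026). Limits on the accuracy of a single cross-validation are given by Nachum et al. (2026).

Capacity has also been replaced by other observable quantities. Rademacher penalties (Koltchinskii, 2001; Bartlett et al., 2005) cover all empirical minimizers at once, so they are trivial as soon as one of these is bad. Compression bounds (Campi and Garatti, 2023) need a subsample that determines the classifier.

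Our results differ from these in the following respects:

- we bound the risk of the classifier trained on the whole sample, at the given sample size;
- the set of functions is arbitrary and may fit every labeling of the data, and no stability is assumed;
- the only inputs are the training error and ordinary cross-validation results;
- the number of cross-validations needed is determined exactly: it is two.

The proofs combine the ghost sample of Vapnik and Chervonenkis with the theorem of Bednorz and Latała (2014) on Bernoulli processes. The counting in lemma 5 is akin to the tournament argument behind the jackknife+ (Barber et al., 2021). The examples in section 3 are variants of the random energy model (Derrida, 1981).

### 1.1 Notation Related to Statistical Learning Theory

- $S=(\mathbf z_1,\dots,\mathbf z_I)$ is an i.i.d. sample. Subsamples are identified with sets of indices.
- $\{Q(\mathbf z,\omega)\}_{\omega\in\Omega}$ is the set of error functions. Except in section 2.4 they take values in $\{0,1\}$, and the number of classes is arbitrary. The true risk is $R(\omega)=E\,Q(\mathbf z,\omega)$.
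- For a finite sample $U$ we write $L_U(\omega)=\sum_{i\in U}Q(\mathbf z_i,\omega)$ and $F(U)=\min_\omega L_U(\omega)$.
- Ties are broken by a linear order on $\Omega$, fixed before the data are seen. We say that $\omega$ *beats* $\omega'$ on $U$ if it makes fewer errors on $U$, or equally many and comes earlier. The learning machine returns the function $\omega(U)$ that beats all others. We assume that it exists and that all quantities are measurable. Both are automatic for an enumerated countable set of measurable functions. Preferring the shortest description is an example of such an order.
- We write $\omega_I=\omega(S)$. Its training error and its *generalization gap* are
$$\nu=R_{\rm emp}(\omega_I)=F(S)/I,\qquad G=R(\omega_I)-\nu .$$
- $E[X;\mathcal A]$ stands for $E[X\mathbf 1_{\mathcal A}]$.

### 1.2 Notation Related to Cross-validation

Let $n\ge2$ divide $I$. Split the indices, independently of the data, into testing sets $T_1,\dots,T_n$ of equal size. The cross-validation result and its excess over the training error are
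$$C_n=\frac1I\sum_{k=1}^nL_{T_k}\big(\omega(S\setminus T_k)\big),\qquad \Delta_n=C_n-\nu .$$
The case $n=I$ is leave-one-out. The splits used for different $n$ need not be related.

## 2 THE RELATIONSHIP FOR AN ARBITRARY SET OF APPROXIMATING FUNCTIONS

### 2.1 Classification Learning Task

**Theorem 1.** *For every $n\ge2$ there is a number $K$, depending on $n$ only, such that for every set of indicator functions, every distribution, every $I$ divisible by $n$ and every $\varepsilon\ge I^{-1/2}$,*
$$E\big[\,|R(\omega_I)-R_{\rm emp}(\omega_I)|\ ;\ \Delta_n\le\varepsilon,\ \Delta_I\le\varepsilon\,\big]\le K\varepsilon. \tag{1}$$

By Markov's inequality, the probability that both cross-validations pass while $|G|>K\varepsilon/\eta$ is at most $\eta$. The confidence becomes exponential if the testing sets of the second cross-validation are matched to $\varepsilon$.

**Theorem 2.** *In the same setting, let $m$ divide $I$ and let $\varepsilon=1/(2m)\ge I^{-1/2}$. Then for all $\lambda>0$,*
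$$P\big(G>\lambda\varepsilon,\ \Delta_n\le\varepsilon,\ \Delta_{I/m}\le\varepsilon\big)\le K\exp(-\lambda/K), \tag{2}$$
*where $K$ again depends on $n$ only.*

Two remarks precede the proofs.

**Remark 1.** *The conditions are likely to be met whenever the machine really generalizes.* Let $\Gamma(l)$ be the expected gap at sample size $l$. The expected training error does not decrease with the sample size, because $F(U)\le L_U(\omega_I)$ for $U\subset S$. Hence
$$E\Delta_n\le\Gamma(I-I/n). \tag{3}$$
Also $\Delta_n\ge0$, by lemma 1 below. If the dimension $h\ge1$ is finite, then $\Gamma(l)=O(\sqrt{h/l})$ (Devroye and Lugosi, 2001). So at fixed confidence theorem 1 recovers the order of the Vapnik bound, and it improves on that order when the actual gaps are smaller.

**Remark 2.** *Some rule for ties is necessary,* as is familiar from Kearns and Ron (1999). Take all indicator functions and a distribution without atoms. Suppose a minimizer returns an errorless function unless the sample has exactly $I$ points, in which case it returns the function that errs everywhere off the sample. Then every $\Delta_n$ is $0$, but $G=1$.

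### 2.2 Auxiliary Results

The plan is as follows. A small $\Delta_n$ forces the error vectors of all near-minimizers to have a small Rademacher average. Each such vector then splits into a part that generalizes and a sparse part. The sparse part can produce a gap only through memorization of individual points, and the second cross-validation detects that.

We shall use two standard facts about a uniformly random $p$-element subset $T$ of a finite set. First, if $f(T)$ changes by at most 1 when one element is exchanged, then Azuma's inequality gives, for either sign,
$$P\big(\pm(f-Ef)\ge x\big)\le\exp\big(-x^2/(2p)\big). \tag{4}$$
The same bound holds for a sum of $p$ independent variables with values in $[0,1]$. Second, let $T'$ contain each element independently with equal probability, so that $E|T'|=p$. Then $T$ and $T'$ can be coupled so that one contains the other, and under this coupling
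$$E|T\triangle T'|\le\sqrt{\operatorname{Var}|T'|}. \tag{5}$$

**Lemma 1.** *If $T\subset U$ and $\omega(U\setminus T)\ne\omega(U)$, then $L_T(\omega(U\setminus T))\ge L_T(\omega(U))+1$.*

*Proof.* The function $\omega(U\setminus T)$ beats $\omega(U)$ on $U\setminus T$. If it made no more errors on $T$, it would beat $\omega(U)$ on $U$. □

Thus $\Delta_n\ge0$, and at most $I\Delta_n$ folds return a function other than $\omega_I$. Call $i\in U$ *pivotal* for $U$ if $\omega(U-i)\ne\omega(U)$. By lemma 1 this happens exactly when $\omega(U-i)$ errs on $\mathbf z_i$ and $\omega(U)$ does not. The number of pivotal indices of $S$ is therefore $\operatorname{piv}(S)=I\Delta_I$.

For a nonempty $A\subset\mathbb R^d$ let $b(A)=E\sup_{v\in A}\sum_i\sigma_iv_i$, where $\sigma_i$ are independent symmetric signs. Let $w(A)$ be the same quantity with standard normal variables in place of the signs. We rely on three published results, in which $c$ is an absolute constant.

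- **(i)** (Bednorz and Latała, 2014, theorem 1.1.) If $b(A)<\infty$, then $A\subset A_1+A_2$ with $\sup_{a\in A_1}\|a\|_1\le c\,b(A)$ and $w(A_2)\le c\,b(A)$.
- **(ii)** (Talagrand, 2014, the comparison form of the majorizing measure theorem.) If a random vector $\xi$ satisfies $E\exp\langle t,\xi\rangle\le\exp(\tau^2\|t\|_2^2/2)$ for all $t$, then $E\sup_{v\in A}\langle v,\xi\rangle\le c\,\tau\,w(A)$.
- **(iii)** (Kearns and Saul, 1998; Berend and Kontorovich, 2013.) A $\{0,1\}$-valued variable $u$ with mean $q<1/2$ satisfies $E\exp(t(u-q))\le\exp\big(\frac{(1-2q)t^2}{4\ln((1-q)/q)}\big)$ for all real $t$.

For $q\le1/4$ the bound in (iii) is at most $\exp\big(t^2/(2\ln(1/q))\big)$.

**Lemma 2.** *There is an absolute constant $K_0$ such that the elements of any nonempty $A\subset[0,1]^d$ can be written as $v=g(v)+a(v)$, where $g(v)\in[0,1]^d$, $\|a(v)\|_1\le K_0b(A)$, and the following holds. If $T$ is a uniformly random $p$-element set of coordinates and $q=p/d\le1/4$, then*
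$$X_T=\sup_{v\in A}\Big(\sum_{i\in T}g_i(v)-q\sum_{i=1}^dg_i(v)\Big)\quad\text{satisfies}\quad EX_T\le\frac{K_0\,b(A)}{\sqrt{\ln(1/q)}}+\sqrt p .$$

*Proof.* Decompose $v$ by (i), and let $g(v)$ be its $A_2$-part with every coordinate clipped to $[0,1]$. Clipping does not increase the $\ell_1$ distance to $v$. It is a contraction, so by the Sudakov–Fernique inequality it does not increase $w$ either. Let $T'$ contain each coordinate independently with probability $q$. By (ii) and (iii), $EX_{T'}\le c^2b(A)/\sqrt{\ln(1/q)}$. Finally $X_T\le X_{T'}+|T\triangle T'|$, and (5) applies. □

Now fix $n$ and put $\theta=1-1/n\ge1/2$. For any sample $S'$, let $U$ retain each of its points independently with probability $\theta$, and define
$$\bar\nu(S')=\frac{E_UF(U)}{\theta|S'|},\qquad D=\nu-\bar\nu(S).$$
So $D$ is the amount by which the training error drops when the sample is thinned. Let $\mathcal S$ denote the sample $S$ with its order forgotten.

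**Lemma 3.** *For $\varepsilon\ge I^{-1/2}$, on the event $D\ge2\varepsilon$,*
$$P(\Delta_n\le\varepsilon\mid\mathcal S)\le n\exp\big(-I(D-2\varepsilon)^2/4\big).$$

*Proof.* In each fold, $I\nu\le F(S\setminus T_k)+L_{T_k}(\omega(S\setminus T_k))$. Average this over $k$. If $\Delta_n\le\varepsilon$, then some fold has
$$F(S\setminus T_k)\ge I\nu-(\nu+\varepsilon)I/n\ge\theta I(\nu-\varepsilon).$$
Given $\mathcal S$, each $S\setminus T_k$ is a uniformly random subsample of size $\theta I$. Adding, removing or exchanging a point changes $F$ by at most 1. By (5), the conditional mean of $F(S\setminus T_k)$ is therefore at most $\theta I\bar\nu(S)+\sqrt I/2\le\theta I(\bar\nu(S)+\varepsilon)$. Apply (4) with $p=\theta I$ and $x=\theta I(D-2\varepsilon)$, and sum over the folds. □

We next introduce a ghost sample. Put $K_1=7nK_0$ and fix $\kappa\ge\max(8,64K_1)$, depending on $n$ only, such that
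$$\frac{2(3+K_1)}\kappa+\frac{K_1}{\sqrt{\ln(\kappa/2)}}+\frac1{\sqrt\kappa}\le\frac1{20}. \tag{6}$$
Let $\gamma,\delta>0$ satisfy
$$\kappa\delta\le\gamma<1,\qquad\gamma\delta I\ge\kappa. \tag{7}$$
Put $p=\lceil\delta I/\gamma\rceil$, $I^+=I+p$ and $q=p/I^+$. Then
$$\delta I\le\gamma p\le2\delta I,\qquad q\le2/\kappa,\qquad\gamma^2p\ge\gamma\delta I\ge\kappa,\qquad I^+\le2I. \tag{8}$$
Draw an i.i.d. sample $S^+$ of size $I^+$ and an independent, uniformly random $p$-element set $T$ of its indices. Set $S=S^+\setminus T$, numbered in uniformly random order. Then $S$ is an i.i.d. sample of size $I$, and $T$ consists of $p$ further independent points. The *error vector* of $\omega$ is $(Q(\mathbf z_i,\omega))_{i\in S^+}$.

**Lemma 4.** *To every error vector $v$ one can assign $a(v)\in[-1,1]^{I^+}$, by a rule depending on $S^+$ but not on $T$, so that*
$$\|a(v)\|_1\le K_1\delta I \tag{9}$$
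*and the following holds outside an event of probability at most $3\exp(-\gamma\delta I/800)$. If $G\le2\gamma$ and $D\le\delta$, then the error vector $v$ of $\omega_I$ satisfies*
$$\sum_{i\in T'}|a_i(v)|\ge L_{T'}(\omega_I)-p\nu-\frac{\gamma p}{10}\qquad\text{for all }T'\subset T. \tag{10}$$

*Proof.* Write $\bar\nu^+=\bar\nu(S^+)$. Let $A$ be the set of error vectors with $\sum_iv_i\le I^+\bar\nu^++7\delta I$.

Suppose $A$ is nonempty. We first bound $b(A)$. Let $u_i=\mathbf 1\{i\in U\}$, where $U$ is the thinning of $S^+$. Since $\theta\ge1/2$, we can couple $u_i$ with a sign $\sigma_i$, independently over $i$, so that $\sigma_i=-1$ implies $u_i=1$. As $\theta-u_i$ has mean zero, $E[\theta-u_i\mid\sigma_i]=\sigma_i/n$. Every error vector has $\sum_iu_iv_i\ge F(U)$. By Jensen's inequality,
$$b(A)\le nE\sup_{v\in A}\sum_i(\theta-u_i)v_i\le n\big(\theta I^+\bar\nu^++7\theta\delta I-E_UF(U)\big)\le7n\delta I .$$
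Take $g$ and $a$ from lemma 2, and put $a(v)=0$ for $v\notin A$. This gives (9).

Define $c_i=\theta^{-1}E_U[u_iQ(\mathbf z_i,\omega(U))]$. These numbers lie in $[0,1]$, depend on $S^+$ only, and sum to $I^+\bar\nu^+$. Let $x=\gamma p/20$. By (4) and (8), each of the following inequalities fails with probability at most $\exp(-\gamma\delta I/800)$:
$$L_T(\omega_I)\le pR(\omega_I)+x, \tag{11}$$
$$\sum_{i\in T}c_i\ge p\bar\nu^+-x, \tag{12}$$
$$X_T\le\frac{K_1\delta I}{\sqrt{\ln(1/q)}}+\sqrt p+x. \tag{13}$$
For (11) we condition on $S$, and for the other two on $S^+$. Inequality (13) is void if $A$ is empty. Assume that all three hold, that $G\le2\gamma$ and that $D\le\delta$.

We show that the error vector $v$ of $\omega_I$ lies in $A$. For every $U$,
$$F(U\setminus T)\le F(U)-\sum_{i\in T}u_iQ(\mathbf z_i,\omega(U)).$$
Here $U\setminus T$ is a thinning of $S$. Taking $E_U$, dividing by $\theta$ and using (12), we get $I\bar\nu(S)\le I\bar\nu^++x$. Hence $\bar\nu^+\ge\nu-\delta-x/I$. On the other hand, (11) gives
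$$\sum_iv_i\le I^+\nu+2\gamma p+x. \tag{14}$$
Therefore $\sum_iv_i-I^+\bar\nu^+\le2\delta I+2\gamma p+3x\le7\delta I$, so $v\in A$.

Now (9), (13), (14) and (8) give
$$\sum_{i\in T}g_i(v)\le p\nu+q(3+K_1)\gamma p+\frac{K_1\gamma p}{\sqrt{\ln(1/q)}}+\frac{\gamma p}{\sqrt\kappa}+x\le p\nu+2x,$$
where the last step is (6). Since $g\ge0$, we have $L_{T'}(\omega_I)\le\sum_{i\in T}g_i(v)+\sum_{i\in T'}|a_i(v)|$. This proves (10). □

The last lemma passes from deleting a point to adding one. For a new independent point $\mathbf z$, let
$$\pi=P\big(\omega(S+\mathbf z)\ne\omega(S)\mid S\big).$$

**Lemma 5.** *For every $t\ge0$, $\ E[\pi;\operatorname{piv}(S)\le t]\le(t+1)/(I+1)$.*

*Proof.* Let $S'$ be an i.i.d. sample of size $I+1$. Let $\Lambda$ be the set of indices $i$ that are pivotal for $S'$ and have $\operatorname{piv}(S'-i)\le t$. By exchangeability, the expectation in the lemma equals $E|\Lambda|/(I+1)$. We show that always $|\Lambda|\le t+1$.

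Write $\omega'=\omega(S')$ and $\omega^j=\omega(S'-j)$. If $\Lambda$ is nonempty, choose $i\in\Lambda$ such that $\omega^i$ beats on $S'$ none of the functions $\omega^j$, $j\in\Lambda$. Define three sets of indices:

- $\Lambda_1$: those $j\in\Lambda$ on which $\omega^i$ is correct;
- $\Lambda_2$: those $j\in S'$ on which $\omega^i$ errs and $\omega'$ is correct;
- $\Lambda_3$: those $j\in S'$ on which $\omega^i$ is correct and $\omega'$ errs.

The function $\omega'$ is correct on all of $\Lambda$. Hence $\Lambda\subset\Lambda_1\cup\Lambda_2$ and $\Lambda_1\cap\Lambda_3=\emptyset$. Since $\omega^i$ is a minimizer on $S'-i$,
$$|\Lambda_2|-|\Lambda_3|=L_{S'}(\omega^i)-L_{S'}(\omega')\le1.$$

Let $j\in\Lambda_1\cup\Lambda_3$. Then $j\ne i$, and deleting both $i$ and $j$ removes exactly one error of $\omega^i$. There is a function that errs on $\mathbf z_j$ and beats $\omega^i$ on $S'$: it is $\omega^j$ if $j\in\Lambda_1$, and $\omega'$ if $j\in\Lambda_3$. The deletion removes at least one of its errors, so it still beats $\omega^i$ on $S'-i-j$. Thus $j$ is pivotal for $S'-i$. It follows that $|\Lambda|\le|\Lambda_1|+|\Lambda_3|+1\le t+1$. □

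### 2.3 Proofs of the Theorems

*Proof of Theorem 1.* For any fixed $\omega$ we have $-G\le R_{\rm emp}(\omega)-\inf R$. Letting $R(\omega)$ tend to $\inf R$ shows that the negative part of $G$ has mean at most $1/(2\sqrt I)\le\varepsilon$.

The positive part of $G$ is at most $2\pi+G\,\mathbf 1\{G>2\pi\}$. By lemma 5,
$$E[2\pi;\Delta_I\le\varepsilon]\le\frac{2(\varepsilon I+1)}{I+1}\le4\varepsilon. \tag{15}$$
To treat the other term, we prove that for some $K_2$ depending on $n$ only,
$$\Psi(\delta):=E[G;\ G>2\pi,\ D\le\delta]\le K_2\delta\qquad\text{for all }\delta\ge I^{-1/2}. \tag{16}$$

Consider the levels $\gamma=2^j\kappa\delta<1$, $j=0,1,\dots$ They satisfy (7), because $\gamma\delta I\ge\gamma/\delta$. Let
$$\mathcal A_\gamma=\{\gamma<G\le2\gamma,\ G>2\pi,\ D\le\delta\}.$$
In the setting of lemma 4, let $T^\circ$ consist of those $i\in T$ on which $\omega(S+\mathbf z_i)$ errs. By lemma 1, $i\in T^\circ$ exactly when $\omega_I$ errs on $\mathbf z_i$ and $\omega(S+\mathbf z_i)=\omega_I$. Given $S$, these events are independent and have probability $R(\omega_I)-\pi$. On $\mathcal A_\gamma$ this probability is at least $\nu+\gamma/2$.

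By (4), outside an event of probability at most $\exp(-\gamma\delta I/800)$, the event $\mathcal A_\gamma$ therefore implies
$$L_{T^\circ}(\omega_I)=|T^\circ|\ge p\nu+\gamma p/2-\gamma p/20 .$$
Let $v$ be the error vector of $\omega_I$, and put
$$\Xi=\mathbf 1\{\gamma<G\le2\gamma\}\sum_{i\in T^\circ}|a_i(v)| .$$
Applying (10) with $T'=T^\circ$, we obtain
$$P(\mathcal A_\gamma)\le4\exp\big(-\gamma/(800\delta)\big)+P(\Xi\ge\gamma p/3). \tag{17}$$

We bound $E\Xi$ by moving one ghost point into the sample. Choose $i$ uniformly from $T$. Let $S'=S+\mathbf z_i$, and let $v'$ be the error vector of $\omega(S')$. If $i\in T^\circ$, then $v'=v$ and $G$ equals
$$H=R(\omega(S'))-\frac{F(S')-1}I .$$
Given $S^+$ and the index set of $S'$, both $H$ and $a(v')$ are fixed, while $i$ is uniform on the $I+1$ indices of $S'$. Hence, by (9),
$$E\Xi\le p\,E\big[|a_i(v')|;\ \gamma<H\le2\gamma\big]\le K_1\delta p\,P(\gamma<H\le2\gamma).$$
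The variable $H$ is a function of an i.i.d. sample of size $I+1$, so its law is the same at every level. The probabilities $P(\gamma<H\le2\gamma)$ thus sum to at most 1. By (17) and Markov's inequality,
$$\Psi(\delta)\le\kappa\delta+\sum_\gamma2\gamma P(\mathcal A_\gamma)\le\delta\Big(\kappa+8\sum_{j\ge0}2^j\kappa\exp(-2^j\kappa/800)+6K_1\Big).$$
This proves (16).

Finally, $G$, $\pi$ and $D$ are functions of $\mathcal S$. Apply lemma 3 on each of the events $(j+2)\varepsilon<D\le(j+3)\varepsilon$, $j\ge1$. This gives
$$E[G;\ G>2\pi,\ \Delta_n\le\varepsilon]\le\Psi(3\varepsilon)+n\sum_{j\ge1}\exp(-j^2/4)\,\Psi\big((j+3)\varepsilon\big).$$
By (16), the right-hand side is at most $\varepsilon$ times a number depending on $n$ only. Together with (15) this proves (1). □

**Remark 3.** *The full leave-one-out procedure need not be performed.* The condition $\Delta_I\le\varepsilon$ was used only in (15). Replace it by the condition that none of the first $\lceil1/\varepsilon\rceil$ points is pivotal. Given $\mathcal S$, this has probability at most $\exp(-\Delta_I/\varepsilon)$. By lemma 5, the left-hand side of (15) is then at most $4\varepsilon\sum_{j\ge0}(j+1)\exp(-j)$. Thus (1) persists, and only $n+\lceil1/\varepsilon\rceil$ additional fits are needed, whatever the sample size.

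*Proof of Theorem 2.* By enlarging $K$ we may assume $\lambda\ge4\kappa$. Consider the levels $\gamma=2^j\lambda\varepsilon<1$, $j\ge0$, and put $\delta=\gamma/\kappa\ge4\varepsilon$. Then (7) holds. Also $\gamma<1$ forces $m>2\kappa$, so $p\ge I/\kappa\ge4m^2/\kappa\ge m$. Let
$$\mathcal A_\gamma=\{\gamma<G\le2\gamma,\ \Delta_n\le\varepsilon,\ \Delta_{I/m}\le\varepsilon\}.$$
We exclude three events:

- the event $\{\Delta_n\le\varepsilon,\ D>\delta\}$, bounded by lemma 3;
- the exceptional event of lemma 4;
- the event $L_T(\omega_I)<pR(\omega_I)-\gamma p/20$, bounded by (4).

Their total probability is at most
$$\beta=n\exp(-I\delta^2/16)+4\exp(-\gamma\delta I/800).$$
On the rest of $\mathcal A_\gamma$, inequality (10) with $T'=T$ gives $\sum_{i\in T}|a_i(v)|\ge\gamma p/2$.

Choose one of the $I/m$ testing sets uniformly at random and call it $M$. On $\mathcal A_\gamma$, at most $I\varepsilon=I/(2m)$ folds, that is half of them, return a function other than $\omega_I$. By (9), at most a quarter of the testing sets have $\sum_{i\in M}|a_i(v)|>4K_1\delta m$, and $4K_1\delta m\le\gamma m/16$. So at least a quarter of the folds have neither defect.

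Let $v^\circ$ be the error vector of $\omega(S\setminus M)$, and let $\mathcal E$ be the event
$$\sum_{i\in M\cup T}|a_i(v^\circ)|\ge\frac{\gamma p}2,\qquad\sum_{i\in M}|a_i(v^\circ)|\le\frac{\gamma m}{16}.$$
We have shown that $P(\mathcal A_\gamma)\le\beta+4P(\mathcal E)$.

Condition on $S^+$ and on the set $M\cup T$. Then $a(v^\circ)$ is fixed, and $M$ is a uniformly random $m$-element subset of $M\cup T$. If the first inequality in $\mathcal E$ holds, the numbers $|a_i(v^\circ)|\in[0,1]$ have average at least $\gamma/4$ on $M\cup T$. Exponential moments under sampling without replacement are at most those under sampling with replacement (Hoeffding, 1963, theorem 4). Since $\exp(-y)\le1-y/2$ on $[0,1]$, the conditional mean of $\exp(-\sum_{i\in M}|a_i(v^\circ)|)$ is at most $\exp(-\gamma m/8)$. By Markov's inequality, $P(\mathcal E)\le\exp(-\gamma m/16)$.

Write $y=\gamma/\varepsilon=2^j\lambda$. Then $\gamma m=y/2$, $I\delta^2\ge4y/\kappa$ and $\gamma\delta I\ge4y$. Hence
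$$P(\mathcal A_\gamma)\le n\exp\big(-y/(4\kappa)\big)+4\exp(-y/200)+4\exp(-y/32).$$
Summing over $j$ gives (2). □

### 2.4 Regression Estimation Learning Task

**Theorem 3.** *Let $B$ be a positive integer and let $Q$ take values in $\{0,1/B,\dots,1\}$. Let $n$ and $m$ divide $I$, and let $\varepsilon=1/(2Bm)\ge I^{-1/2}$. Then (2) holds with the right-hand side $K\exp(-\lambda/(KB))$.*

*Proof.* Lemmas 2–4 use only $0\le Q\le1$. Lemma 1 holds with $1/B$ in place of 1, so again at most $BI\varepsilon=I/(2m)$ folds change the function. Repeat the proof of theorem 2 with $\lambda\ge4\kappa B$ and $\gamma m=y/(2B)$. □

**Remark 4.** *No such theorem holds for unrestricted real losses.* Let $\mathbf z$ be uniform on $[0,1]$ and let $\tau>0$ be small. For each set of fewer than $I$ points, take the function equal to 0 on that set and to $\tau$ elsewhere. For each set of exactly $I$ points, take the function equal to 0 on it and to 1 elsewhere. Order the sets by size and then lexicographically. Almost surely $\nu=0$ and every $C_n$ equals $\tau$, but $R(\omega_I)=1$.

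## 3 FINITE SETS OF FUNCTIONS — BOUNDS CHECKS

In this section the machine selects a single binary feature and uses it as its prediction. Features disagree with the label independently of each other. Thus the variables $Q(\mathbf z_i,\omega)$ are independent over both $i$ and $\omega$.

### 3.1 One Cross-validation Is Not Enough

**Theorem 4.** *Let $m=I/n$ be the size of the testing sets.*

*(a) If $m\le\sqrt I/8$, there are a finite set of functions and a distribution for which, with probability at least $1/16$, $\ \Delta_n=0$ and $G\ge1/(32m)$.*

*(b) If $m\ge3$, there are a finite set of functions and a distribution for which, with probability at least $1/16$, $\ \Delta_n\le8(\ln m)/m$ and $G=1/2$.*

Let the number of folds depend on $I$ in any way. Along a subsequence, $m$ is either bounded or tends to infinity. In both cases there are problems in which, with probability at least $1/16$, $\Delta_n$ tends to zero while $G$ stays bounded away from zero. Treating the cases $m\le I^{1/4}$ and $m>I^{1/4}$ separately shows more. With only one cross-validation in (1), the constant $K$ would have to be at least of order $I^{1/4}/\ln I$.

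*Proof of (a).* Let $\varphi$ and $\Phi$ be the probability mass function and the distribution function of the binomial law with parameters $I$ and $1/2$. Put $l_0=\lfloor I/2-I/(32m)\rfloor$. Since $I\ge64m^2$, we have $\Phi(l_0+m)\le1/2$, and for $l_0-m<l<I$,
$$\frac{\varphi(l)}{\varphi(l+1)}=\frac{l+1}{I-l}\ge1-\frac1{4m}.$$
For $l_0\le j<l_0+m$, summing the last $m$ terms of $\Phi(j)$ therefore gives $\Phi(j)\ge\frac34m\,\varphi(j+1)$. Hence
$$\Phi(l_0+m)\le\big(1+\tfrac4{3m}\big)^m\Phi(l_0)\le4\Phi(l_0).$$

Take $N=\lceil1/\Phi(l_0+m)\rceil$ features, each of risk $1/2$. The probability that one makes at most $l_0$ errors and all others make more than $l_0+m$ is
$$N\Phi(l_0)\big(1-\Phi(l_0+m)\big)^{N-1}\ge\tfrac14\cdot\tfrac14 .$$
On this event no deletion of $m$ points changes the winner. So $\Delta_n=0$ and $G\ge1/(32m)$. □

*Proof of (b).* We describe a construction that will be used twice. Let $1/I\le r\le1/2$ and $s=(1-r)^I\le1/2$. Take $N=\lfloor1/s\rfloor$ *good* features of risk $r$. After them in the order, put $N'$ *bad* features of risk $1/2$, where $\mu=N'2^{-I}\le1$. Let $\mathcal E$ be the event that no good feature is errorless on $S$ but some bad one is. Then
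$$P(\mathcal E)\ge(1-s)^N\big(1-\exp(-\mu)\big)\ge\mu/8 .$$
On $\mathcal E$ we have $\nu=0$ and $G=1/2$.

Condition on the set of errorless features, within $\mathcal E$. The features remain independent. In a fold with $m$ testing points, call a feature *revived* if it errs on $S$ but only on the testing set. The fold returns either a revived feature or one with no testing error.

A good feature is revived with probability at least $s(\exp(rm)-1)$, and $Ns\ge1/2$. If some good feature is revived, the first such feature is returned. Its number of testing errors is binomial conditioned to be positive, so it has mean at most $1+rm$. Thus
$$E[C_{I/m}\mid\mathcal E]\le r+\frac1m+\exp\Big(-\frac{\exp(rm)-1}2\Big). \tag{18}$$
Alternatively, we may sum the testing errors of all revived features. The conditioning inflates each expectation by a factor of at most 2, so
$$E[C_{I/m}\mid\mathcal E]\le2r(1-r)^{-m}+2^m\mu. \tag{19}$$

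For (b), take $\mu=1$ and $r=(\ln m)/m$. The right-hand side of (18) is at most $4(\ln m)/m$, and Markov's inequality finishes the proof. □

### 3.2 Tightness of the Bounds

**Theorem 5.** *Fix $n$ and let $I$ be a sufficiently large multiple of $n$. Let $m$ divide $I$ and let $I^{-1/2}\le\varepsilon\le1/(2m)$. There are a finite set of functions and a distribution for which*
$$P\big(G=1/2,\ \Delta_n\le\varepsilon,\ \Delta_{I/m}\le\varepsilon\big)\ge2^{-m}\varepsilon/256 .$$

*Proof.* Use the last construction with $r=\varepsilon/32$ and $N'=\lfloor2^{I-m}\varepsilon/8\rfloor$. Then $2^{-m}\varepsilon/16\le\mu\le2^{-m}\varepsilon/8$. By (19), $E[C_{I/m}\mid\mathcal E]\le\varepsilon/4$. By (18), applied to testing sets of size $I/n$, also $E[C_n\mid\mathcal E]\le\varepsilon/4$ for large $I$. Given $\mathcal E$, both results are therefore at most $\varepsilon$ with probability at least $1/2$. □

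With $m=1$, the left-hand side of (1) is at least $\varepsilon/512$. With $\varepsilon=1/(2m)$ and $\lambda=m/2$, the left-hand side of (2) is at least $\exp(-O(\lambda))$. So neither the order $\varepsilon$ in theorem 1 nor the exponential decay in theorem 2 can be improved.

## 4 SRM WITHOUT CAPACITY

Let $I=2^J$ with $J\ge2$, and put $\Delta^*=\max\{\Delta_2,\Delta_4,\dots,\Delta_I\}$.

**Theorem 6.** *There is an absolute constant $K$ such that, for every set of indicator functions, every distribution and every $0<\eta<1$, with probability at least $1-\eta$,*
$$R(\omega_I)\le R_{\rm emp}(\omega_I)+K\Big(\Delta^*+\frac1{\sqrt I}\Big)\ln\frac{2\log_2I}\eta . \tag{20}$$

*Proof.* Apply theorem 2 with $n=2$ to each of the values $\varepsilon=2^{-j}$, $1\le j\le J/2$. Choose $\lambda=O(\ln(2J/\eta))$ so that each exceptional event has probability at most $\eta/J$. If $\Delta^*\le1/2$, the smallest of these values with $\varepsilon\ge\Delta^*$ is at most $2(\Delta^*+I^{-1/2})$, and (20) follows. If $\Delta^*>1/2$, then (20) is trivial for $K\ge2$. □

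Now let $\Omega_1,\Omega_2,\dots$ be any sequence of sets of indicator functions, each with its own order. They need not be nested or of finite dimension. Let $V_k$ be the right-hand side of (20) for $\Omega_k$, with $\eta/(2k^2)$ in place of $\eta$. Select the index $k$ with the smallest $V_k$, and let $\hat\omega$ be the corresponding minimizer on the whole sample. By the union bound, $R(\hat\omega)\le\min_kV_k$ with probability at least $1-\eta$.

Take $\eta=1/I$. The expected training error in $\Omega_k$ is at most the infimum of the risk there, so (3) yields
$$E\,R(\hat\omega)\le\min_k\Big\{\inf_{\omega\in\Omega_k}R(\omega)+K'\ln(kI)\Big(\sum_{j=1}^J\Gamma_k\big(I-I/2^j\big)+\frac1{\sqrt I}\Big)\Big\},$$
where $K'$ is an absolute constant. Up to logarithmic factors, this is the guarantee of Structural Risk Minimization with $\sqrt{h_k/I}$ replaced by the actual expected gap $\Gamma_k$ of the $k$-th machine at sample sizes between $I/2$ and $I$.

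## 5 SUMMARY

For empirical risk minimization in classification with a fixed order for ties, we have established the following:

- The $n$-fold and leave-one-out results together bound the generalization gap of the final classifier, with no assumption on capacity or stability.
- No single number of folds does so.
- Matching the size of the testing sets to the accuracy gives exponential confidence, a Vapnik-type bound and a model selection rule.

The results extend to losses on a finite grid in the form of theorem 3, and they fail for unrestricted real losses. The constants come from the Bednorz–Latała theorem and from condition (6), and they are far too large for numerical use. We do not know how small they can be made.
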